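# Sparse Gradients Meet Local Steps: The Exact Price of Dropping Error-Feedback in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the `FedLin` algorithm of Mitra, Jaafar, Pappas and Hassani, the server may broadcast only the largest $1/\delta$ fraction of the entries of the global gradient. For condition number $\kappa$, the known guarantees are $O(\delta\kappa)$ rounds per digit of accuracy with error-feedback, and $O(\delta^{3/2}\kappa)$ without it. We ask whether this gap is real, and what causes it. We determine the order of the worst-case complexity without error-feedback for every assignment of local step counts. For smooth, strongly convex losses it is $\Theta(\delta^{3/2}\kappa)$ as soon as one client takes two local steps, even if all clients have the same loss. When all step counts are even, or all are equal, we also find the critical step-size with its sharp constant. For quadratic losses the factor $\sqrt\delta$ almost disappears, and what remains depends on the clients' speeds. It is $\Theta(\log\delta/\log\log\delta)$ if the step counts differ, the square root of this if they all equal some $H\ge3$, and a constant if they all equal one or all equal two.

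## 1 Introduction

Consider $m\ge2$ clients that solve

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x),$$

with the help of a server. Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and client $i$ takes $\tau_i$ local steps per round. In `FedLin` [1], these steps are corrected by a global gradient that the server broadcasts.

Suppose the server keeps only the $k=d/\delta$ largest entries of this gradient. Mitra et al. prove linear convergence in $O(\delta^{3/2}\kappa)$ rounds per digit [1, Theorem 7], where $\kappa=L/\mu$. With error-feedback at the server, they obtain $O(\delta\kappa)$ [1, Theorem 8]. They interpret the difference as a benefit of error-feedback.

Both results are upper bounds, however. Moreover, when every client takes one step, the method is `TOP-k` gradient descent, which needs only $O(\delta\kappa)$ rounds [2]. This leaves two questions.

- Is the extra factor $\sqrt\delta$ real? If so, is it caused by local steps, by objective heterogeneity, or by systems heterogeneity?
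- Does it occur for least squares, or near the minimum of a twice continuously differentiable loss?

### 1.1 Our Contributions

- **A Complete Classification:** Theorem 1 gives matching upper and lower bounds for every profile $(\tau_1,\dots,\tau_m)$, for general losses and for quadratic losses.

- **A Sharp Step-Size Threshold:** For general losses, local steps alone cause the factor $\sqrt\delta$. When all $\tau_i$ are even, the largest safe aggregate step-size is asymptotically $8/((L-\mu)\sqrt\delta)$. Just above it, the method can cycle (Theorems 2 and 3). Hence error-feedback does improve the order of `FedLin`'s complexity. We also show that amplifying the broadcast achieves the same improvement without memory (Proposition 1).

- **A Logarithmic Law for Quadratics:** For arbitrarily heterogeneous quadratics, we replace $\sqrt\delta$ by $\log\delta/\log\log\delta$, or by its square root under equal speeds (Theorem 4). Neither order can be improved (Theorem 5). The upper bounds also hold locally for all $C^2$ losses (Corollary 2).

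### 1.2 Related Work

- **Compression without Local Steps:** The $O(\delta\kappa)$ rate of `TOP-k` gradient descent appears in [2]; see [3] for greedy coordinate descent. Berg Thomsen, Taylor and Dieuleveut [4] analyze a single agent with a worst-case contractive compressor, and find that error-feedback worsens the rate. We find that local steps reverse this comparison for `FedLin` with `TOP-k`. Frommer and Szyld [5] study greedy relaxation for nonsymmetric systems under H-matrix conditions, which our iteration matrices need not satisfy.

- **Local Steps with Compression:** `FedLin`'s correction is related to those of `DANE` [6] and `SCAFFOLD` [7]. Other algorithms combine local training with uplink [8] or bidirectional [9] compression. Sharp rates for uncompressed `SCAFFOLD` are given in [10]. For the method studied here, the best bound we know of is still [1, Theorem 7], for quadratics as well, and we know of no lower bound that depends on $\delta$.

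- **Techniques:** We use the interpolation theorem of [11], and follow [12] in disproving convergence by means of cycles. The matrix description of local steps is from [13]. Our quadratic upper bound uses a Zames–Falb multiplier [14] with exponential weighting [15]. The lower bound uses the logarithmic cut-off functions of potential theory. Logarithmic losses are also known for cyclic relaxation [16], where they come from triangular truncation.

### 1.3 Notation and Terminology

Let $x^*$ minimize $f$, and write $\operatorname{avg}_i$ for the average over clients. The operator $\mathcal C$ keeps $k$ entries of largest magnitude and sets the others to zero. Our upper bounds allow any tie-breaking, and our counterexamples do not depend on it. We take $\delta=d/k\ge16$ to be an integer, and put

$$\ell(\delta)=\frac{\log\delta}{\log\log\delta},\qquad \lambda=\frac{L+\mu}2,\qquad \beta=\frac{L-\mu}2>0 .$$

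Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the profile $(\tau_i)$, and on nothing else.

## 2 Motivation

Without error-feedback, round $t$ of `FedLin` is

$$
\begin{aligned}
&g_t=\nabla f(x_t),\qquad c_t=\mathcal C(g_t),\qquad y_{i,0}=x_t,\\
&y_{i,j+1}=y_{i,j}-\eta_i\big(\nabla f_i(y_{i,j})-\nabla f_i(x_t)+c_t\big),\quad 0\le j<\tau_i,\\
&x_{t+1}=\operatorname{avg}_i y_{i,\tau_i}.
\end{aligned}\tag{1}
$$

We start at $x_0$ and sparsify from the first round on. As in [1], $\eta_i=\bar\eta/\tau_i$ for a constant $\bar\eta$. We write $\epsilon=\bar\eta L$. The method with *gain* $a>0$ broadcasts $ac_t$ in place of $c_t$. Unless stated otherwise, $a=1$.

The following heuristic explains what can go wrong. The message $c_t$ is sparse, but the local steps add a dense perturbation of relative size $\epsilon$. Take $k=1$, and suppose that all entries of $g_t$ are close to $1$. A round lowers the selected entry by about $\epsilon$. It may also raise every other entry by about $\epsilon^2/\sqrt\delta$. An entry is selected once every $\delta$ rounds, so the two effects cancel when $\epsilon\approx\delta^{-1/2}$.

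This cancellation requires the perturbation to point the same way in every round. We will show that a general loss can arrange this. A quadratic loss produces its perturbations through one fixed matrix, and is much more constrained.

## 3 Round Complexity without Error-Feedback

For a class of losses, let $\rho(\bar\eta)$ be the supremum of $\limsup_T\|x_T-x^*\|^{1/T}$ over all $k$, all instances in dimension $k\delta$, and all runs. The *round complexity* is

$$N=\inf_{\bar\eta:\ \rho(\bar\eta)<1}\ \frac1{\log(1/\rho(\bar\eta))}.$$

**Theorem 1 (Classification).** *For every profile there is $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and $\delta\ge16$, the round complexity of (1) is as follows.*

| Local step counts | Smooth, strongly convex losses | Quadratic losses |
|---|---|---|
| all equal to $1$ | $\Theta(\delta\kappa)$ | $\Theta(\delta\kappa)$ |
| all equal to $2$ | $\Theta(\delta^{3/2}\kappa)$ | $\Theta(\delta\kappa)$ |
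| all equal to $H\ge3$ | $\Theta(\delta^{3/2}\kappa)$ | $\Theta\big(\delta\kappa\sqrt{\ell(\delta)}\big)$ |
| not all equal | $\Theta(\delta^{3/2}\kappa)$ | $\Theta\big(\delta\kappa\,\ell(\delta)\big)$ |

*Proof.* See Appendix F.

**Main Takeaways:** The two columns have different causes. For general losses, the penalty already occurs with identical clients. For quadratics with identical Hessians, the complexity is $O(\delta\kappa)$ for every profile. The quadratic penalty therefore comes from objective heterogeneity, and systems heterogeneity squares it. Without sparsification, neither kind of heterogeneity changes the $O(\kappa)$ guarantee of [1].

## 4 The Critical Step-Size for Smooth, Strongly Convex Losses

Define

$$\theta=\operatorname{avg}_i\frac{\lfloor\tau_i^2/4\rfloor}{\tau_i^2},\qquad 
\bar\theta=\min_{0\le b\le1/2}\ \operatorname{avg}_i\frac1{\tau_i}\sum_{j=0}^{\tau_i-1}\Big|\frac j{\tau_i}-b\Big|\le\frac12 .$$

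**Theorem 2 (Convergence below the threshold).** *Suppose $\Gamma:=1-\bar\theta\beta\bar\eta\sqrt\delta-2\epsilon-2\epsilon^2\sqrt\delta>0$. Then*

$$f(x_T)-f(x^*)\le2\Big(1-\frac{\Gamma\bar\eta\mu}{\delta}\Big)^T\big(f(x_0)-f(x^*)\big).$$

**Theorem 3 (Cycles above the threshold).** *Suppose some $\tau_i\ge2$, and let $\nu>0$. There is $\epsilon_1\in(0,1)$, depending only on $\nu$ and the profile, with the following property. If*

$$\epsilon\le\epsilon_1\qquad\text{and}\qquad\theta\beta\bar\eta\sqrt\delta\ge1+\nu,$$

*then for every $k$ and every gain $a\le1/\epsilon$, there is an instance with $f_1=\dots=f_m$ on which the method has a cycle of period $\delta$.*

The proofs are in Appendices B and C. If all $\tau_i$ are even, or all are equal, then choosing $b$ to be a common median gives $\bar\theta=\theta$. The two theorems then meet.

**Corollary 1.** *Fix $L>\mu$ and a profile in which all $\tau_i$ are even, or all equal some $H\ge2$. As $\delta\to\infty$, the infimum of the step-sizes $\bar\eta$ for which some run fails to converge is*

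$$(1+o(1))\,\frac{2}{\theta(L-\mu)\sqrt\delta}.$$

*For even step counts, $\theta=1/4$.*

Theorem 3 allows arbitrarily small gains, so damping the message does not permit larger local step-sizes. We can, however, keep the local step-sizes small and amplify the message. This plays the role of the server step-size in [7].

**Proposition 1 (A memoryless repair).** *With gain $a=\sqrt\delta$ and $\bar\eta=1/(3L\sqrt\delta)$,*

$$f(x_T)-f(x^*)\le\Big(1-\frac1{3\delta\kappa}\Big)^T\big(f(x_0)-f(x^*)\big).$$

*Proof.* See Appendix B.

**Main Takeaways:** Sparsification limits the clients' aggregate step-size to order $1/(L\sqrt\delta)$. In (1), the same parameter also sets the length of the global step, which yields the complexity $\delta^{3/2}\kappa$. Separating these two roles recovers the guarantee of error-feedback.

## 5 A Logarithmic Law for Quadratic Losses

Suppose now that each $f_i$ has a constant Hessian $A_i$, with $\mu I\preceq A_i\preceq LI$.

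**Theorem 4 (Upper bound).** *Let $q=2$ if all $\tau_i$ are equal, and $q=1$ otherwise. If $\epsilon\,\delta^{9\epsilon^q}\le1/100$, then*

$$\|x_T-x^*\|\le\frac{2\sqrt\delta}{\bar\eta\mu}\Big(1+\frac{\bar\eta\mu}{100\,\delta}\Big)^{-T}\|x_0-x^*\|.\tag{2}$$

*The condition holds for $\epsilon=\ell(\delta)^{-1/q}/100$.*

*If all $\tau_i\ge2$, the statement with $q=2$ also holds for unequal step counts, provided that the learning rates are chosen as*

$$\eta_i\propto\frac1{\sqrt{\tau_i(\tau_i-1)}},\qquad \operatorname{avg}_i\eta_i\tau_i=\bar\eta.\tag{3}$$

**Theorem 5 (Lower bound).** *Let $q=1$ if the $\tau_i$ are not all equal, and $q=2$ if they all equal some $H\ge3$. There are $C$ and $\kappa_0$, depending only on the profile, with the following property. Whenever $\kappa\ge\kappa_0$ and $\epsilon\ge C\,\ell(\delta)^{-1/q}$, there is a quadratic instance, for some $k$, on which (1) diverges geometrically.*

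**Corollary 2 (Local convergence).** *Suppose each $f_i$ is $C^2$ near $x^*$, and choose the step-sizes as in Theorem 4. Every run started sufficiently close to $x^*$ satisfies*

$$\limsup_T\|x_T-x^*\|^{1/T}\le\Big(1+\frac{\bar\eta\mu}{100\,\delta}\Big)^{-1}.$$

The proofs are in Appendices D and E.

**Main Takeaways:** On least squares, the unmodified method comes within a sub-logarithmic factor of the error-feedback guarantee. The same is true near the minimum for $C^2$ losses, such as regularized logistic regression. For quadratics, the rule $\eta_i\propto1/\tau_i$ is not optimal under sparsification: rule (3) removes the additional cost of unequal speeds.

## 6 Conclusions and Open Problems

We determined the cost of dropping server-side error-feedback from `FedLin`. It is polynomial in $\delta$ for general losses and sub-logarithmic for quadratics. In the quadratic case, it depends on how the local work is distributed among the clients. Three questions remain.

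- Our lower bounds concern constant step-sizes. Can a line search improve on $\delta^{3/2}\kappa$?
- The instances in Theorem 5 have large $k$. Does the same threshold hold for $k=1$?
- What is the sharp constant in Corollary 1 for the remaining profiles?

## Appendix A: Useful Results and Facts

**The `TOP-k` operator.** For $c=\mathcal C(g)$ and every $k$-sparse vector $c'$,

$$\langle c,g\rangle=\|c\|^2,\qquad\|g\|^2\le\delta\|c\|^2,\qquad\langle c',g\rangle\le\|c'\|\,\|c\|.\tag{4}$$

**Drift.** Let $\epsilon\le1$. The map $y\mapsto y-\eta_i\nabla f_i(y)$ is nonexpansive. As in [1], it follows that $\|y_{i,j}-x_t\|\le a\bar\eta\|c_t\|$ for $j\le\tau_i$. Hence

$$x_{t+1}=x_t-\bar\eta(ac_t+u_t),\qquad\|u_t\|\le a\epsilon\|c_t\|,\qquad\|x_{t+1}-x_t\|\le a\bar\eta\|c_t\|,\tag{5}$$

where $u_t=\operatorname{avg}_i\tau_i^{-1}\sum_{j<\tau_i}\big(\nabla f_i(y_{i,j})-\nabla f_i(x_t)\big)$.

**Quadratics.** Let $p_\tau(s)=\tau^{-1}\sum_{j<\tau}(1-s/\tau)^j$, and put

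$$X_i=\bar\eta A_i,\qquad X=\operatorname{avg}_iX_i,\qquad P=\operatorname{avg}_ip_{\tau_i}(X_i),\qquad M=XP.$$

Unrolling the local steps gives

$$x_{t+1}=x_t-\bar\eta Pc_t,\qquad g_{t+1}=g_t-Mc_t.\tag{6}$$

Put $b_\tau=(\tau-1)/(2\tau)$. The Bonferroni inequalities give, for $s\in[0,1]$,

$$p_\tau(s)\le1,\qquad0\le p_\tau(s)-1+b_\tau s\le s^2/6.\tag{7}$$

Define

$$F(s)=s\operatorname{avg}_ip_{\tau_i}(s)=1-\operatorname{avg}_i(1-s/\tau_i)^{\tau_i}.$$

This polynomial has $F(0)=0$ and $F'(0)=1$. Fix $s_0\ge1$ such that $|1-F(s)|>1$ for all $s\ge s_0$. If $\epsilon\ge s_0$, then the run with $f_i=\frac L2\|x\|^2$ and $x_0=e_1$ is $x_t=(1-F(\epsilon))^te_1$, which diverges. **In the lower bounds we may therefore assume $\epsilon<s_0$.**

**Interpolation.** We use [11, Theorem 4], rewritten for $\psi=f-\frac\lambda2\|\cdot\|^2$. Suppose that every pair in a finite set of triples $(y,G,\psi)$ satisfies

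$$\Big|\psi-\psi'-\tfrac12\langle G+G',y-y'\rangle\Big|\le\frac\beta4\|y-y'\|^2-\frac1{4\beta}\|G-G'\|^2.\tag{8}$$

Then there is an $L$-smooth, $\mu$-strongly convex $f$ with $\nabla f(y)=\lambda y+G$ at each of the given points.

## Appendix B: Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** Fix a round, drop the index $t$, and let $\Delta=g_{t+1}-g_t$. By (5), $\|\Delta\|\le\epsilon\|c\|$. Let $b$ attain $\bar\theta$, and define

$$\Phi=f-f(x^*)+\frac{b\bar\eta}2\|\nabla f\|^2 .$$

Smoothness and (5) give

$$\Phi(x_{t+1})-\Phi(x_t)\le-\bar\eta\Big(1-\frac\epsilon2-\frac{\epsilon^2}4\Big)\|c\|^2-\bar\eta\langle g,u-b\Delta\rangle.\tag{9}$$

Put $z(s)=x-s\bar\eta c$ and $G_{i,j}=\nabla f_i(z(j/\tau_i))$. The drift bound shows that $y_{i,j}$ is within $\epsilon\bar\eta\|c\|$ of $z(j/\tau_i)$. Likewise, $x_{t+1}$ is within $\epsilon\bar\eta\|c\|$ of $z(1)$. Summation by parts therefore gives

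$$u-b\Delta=\operatorname{avg}_i\sum_{j=1}^{\tau_i}\Big(1-\frac j{\tau_i}-b\Big)(G_{i,j}-G_{i,j-1})+u',\qquad\|u'\|\le2\epsilon^2\|c\|.$$

The map $\nabla f_i-\lambda\,\mathrm{id}$ is $\beta$-Lipschitz. So (4) yields

$$|\langle g,G_{i,j}-G_{i,j-1}\rangle|\le\frac{\bar\eta}{\tau_i}(\lambda+\beta\sqrt\delta)\|c\|^2 .$$

Consequently,

$$|\langle g,u-b\Delta\rangle|\le\big(\bar\theta\epsilon+\bar\theta\beta\bar\eta\sqrt\delta+2\epsilon^2\sqrt\delta\big)\|c\|^2.$$

By (9), $\Phi$ decreases by at least $\Gamma\bar\eta\|c\|^2$. Strong convexity gives $\Phi\le\|g\|^2/\mu\le\delta\|c\|^2/\mu$, so $\Phi$ contracts by the stated factor. Finally, $f-f(x^*)\le\Phi\le2(f-f(x^*))$. ∎

**Proof of Proposition 1.** By smoothness, (4) and (5),

$$f(x_{t+1})-f(x_t)\le-a\bar\eta\Big(1-\epsilon\sqrt\delta-\frac{a\epsilon}2\Big)\|c_t\|^2=-\frac{\|c_t\|^2}{6L}.$$

Now use $\delta\|c_t\|^2\ge2\mu(f(x_t)-f(x^*))$. ∎

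## Appendix C: Proof of Theorem 3

It suffices to treat $k=1$ and $d=\delta$. For general $k$, sum $k$ copies of the loss on disjoint blocks of coordinates. The hypotheses imply $d^{-1/2}\le\epsilon$.

**The intended trajectory.** Let $w(s)=\min\{s,1-s\}$, and give the $j$-th local iterate of client $i$ the *label* $w(j/\tau_i)$. At a point $y$ with label $w$, we want

$$\nabla f(y)=\lambda y-\alpha w\mathbf 1,\tag{10}$$

for a number $\alpha>0$ chosen below. The point $x_t$ has label $0$. If (10) holds and the broadcast message is the basis vector $e_n$, then the local iterates are

$$y_{i,j}=x_t-\bar\eta\,(s_{i,j}e_n-\alpha r_{i,j}\mathbf 1),\tag{11}$$

where

$$s_{i,j}=\frac1{\tau_i}\sum_{l<j}(1-\eta_i\lambda)^{j-1-l},\qquad r_{i,j}=\frac1{\tau_i}\sum_{l<j}(1-\eta_i\lambda)^{j-1-l}\,w(l/\tau_i).$$

All the powers lie in $[1-\epsilon,1]$, and $\sum_{l<\tau}w(l/\tau)=\lfloor\tau^2/4\rfloor/\tau$. Hence

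$$s:=\operatorname{avg}_is_{i,\tau_i}\in[1-\epsilon,1],\qquad r:=\operatorname{avg}_ir_{i,\tau_i}\in[(1-\epsilon)\theta,\theta].$$

Choose $\alpha=s/(rd)$. Then $x_{t+1}=x_t-\bar\eta s(e_n-\mathbf 1/d)$. Start from

$$(x_0)_n=\frac1{a\lambda}-\bar\eta s\,\frac{n-1}d,\qquad n=1,\dots,d.$$

These entries are positive, since $a\epsilon\le1$, and they are strictly decreasing. The message $a\,\mathcal C(\lambda x_0)$ is therefore $e_1$, and $x_1$ is the cyclic shift of $x_0$. By symmetry, we obtain a cycle of period $d$.

**Existence of the loss.** Let $h(y)=\langle\mathbf 1,y-x_0\rangle$. To each point (11) of the cycle with $j<\tau_i$ and label $w$, attach

$$G=-\alpha w\mathbf 1,\qquad\psi=-\alpha w\,h(y).$$

We verify (8) for two such points. Put $\Delta=|w-w'|$. The left side of (8) equals $\frac\alpha2\Delta\,|h(y)+h(y')|$, and $\|G-G'\|=\alpha\sqrt d\,\Delta$. So (8) holds when $\Delta=0$. Otherwise $\Delta\ge1/\max_i\tau_i^2$.

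By hypothesis,

$$\alpha\sqrt d\le\frac1{(1-\epsilon)\theta\sqrt d}\le\frac{\beta\bar\eta}{(1-\epsilon)(1+\nu)}.$$

Also $h(x_t)=0$, so (11) gives $h(y)=O(\bar\eta)$. Since $d^{-1/2}\le\epsilon$, the left side of (8) is $O(\epsilon)\,\beta\bar\eta^2\Delta^2$.

To bound $\|y-y'\|$ from below, let $\Lambda=x_0+\bar\eta s\,\mathbb Z^d+\mathbb R\mathbf 1$. This set contains every $x_t$. For real $\sigma$,

$$\operatorname{dist}(\sigma e_n,\mathbb Z^d+\mathbb R\mathbf 1)^2=\min_v\big[\operatorname{dist}(\sigma-v,\mathbb Z)^2+(d-1)\operatorname{dist}(v,\mathbb Z)^2\big]=\Big(1-\frac1d\Big)\operatorname{dist}(\sigma,\mathbb Z)^2 .$$

Since $s_{i,j}/s=j/\tau_i+O(\epsilon)$, a point with label $w$ has distance $\bar\eta(w+O(\epsilon))$ from $\Lambda$. Distance to a set is $1$-Lipschitz, so $\|y-y'\|\ge(1-O(\epsilon))\bar\eta\Delta$. The right side of (8) is thus at least

$$\frac\beta4\bar\eta^2\Delta^2\Big(1-\frac1{(1+\nu)^2}-O(\epsilon)\Big).$$

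For small $\epsilon_1$, this proves (8). Hence there is a loss satisfying (10) along the whole cycle, and we give it to every client. ∎

## Appendix D: Proofs of Theorem 4 and Corollary 2

Put $\gamma=\epsilon^q$ and $\sigma=\bar\eta\mu$. Then $\gamma\le\epsilon\le1/100$ and $\sigma I\preceq X\preceq\epsilon I$. We first show that $M$ is nearly symmetric in a relative sense.

**Lemma 1.** *We have $\|I-P\|\le\epsilon$. For $w\in\mathbb C^d\setminus\{0\}$, let $v=Mw$ and $Q=w^*v$. Then*

$$|\arg Q|\le\gamma,\qquad|\operatorname{Im}Q|\le\|w\|^{1/2}\|v\|^{3/2},\qquad|Q|\le\min\Big\{2\epsilon\|w\|^2,\frac2\sigma\|v\|^2\Big\}.$$

*Proof.* We claim that

$$P=I-bX+R,\qquad0\le b\le\tfrac12,\qquad-\varrho X\preceq R\preceq\varrho X,\qquad\varrho=\tfrac12\epsilon^{q-1}.$$

There are three cases, and each follows from (7).

- For $q=1$, take $b=0$.
- For equal step counts $H$, take $b=b_H$. Then $0\preceq R\preceq\operatorname{avg}_iX_i^2/6\preceq\epsilon X/6$.
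- Under (3), write $\eta_i\tau_i=a_i\bar\eta$. Then (6) holds with $P=\operatorname{avg}_ia_ip_{\tau_i}(a_iX_i)$. Here $\operatorname{avg}_i a_i=1$ and $a_i\le\sqrt2$, and $b=a_i^2b_{\tau_i}\le1/2$ does not depend on $i$. So $0\preceq R\preceq2^{3/2}\epsilon X/6\preceq\epsilon X/2$.

In particular, $-X\preceq I-P\preceq X$, which gives $\|I-P\|\le\epsilon$.

Let $n=w^*Xw$. Writing $R=\varrho X^{1/2}KX^{1/2}$ with $\|K\|\le1$, we get $\|Rw\|\le\varrho\sqrt{\epsilon n}$. Similarly, $\|Xw\|$ and $\|(I-P)w\|$ are at most $\sqrt{\epsilon n}$. Now

$$Q=w^*(X-bX^2)w+w^*XRw,\qquad|w^*XRw|\le\gamma n/2 .$$

Thus $\operatorname{Re}Q\ge n/2$ and $|\operatorname{Im}Q|\le\gamma n/2$, which proves the first bound.

Since $(Pw)^*v=(Pw)^*X(Pw)$ is real,

$$|\operatorname{Im}Q|\le\|(I-P)w\|\,\|v\|\le\sqrt{2\epsilon|Q|}\,\|v\|.$$

Together with $|Q|\le\|w\|\|v\|$, this proves the second bound. The third follows from $\frac\sigma2\|w\|\le\|v\|\le2\epsilon\|w\|$. ∎

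Next we introduce the multiplier. Define

$$\nu=\frac\sigma{100\delta},\qquad\omega_0=\max\Big\{\frac\nu\gamma,\frac{\delta^{-3/2}}{2500}\Big\},\qquad\xi=1-e^{\mathrm i\omega},\qquad\Pi(\omega)=\Big(1+\frac\xi{\omega_0}\Big)^{6\gamma}.$$

**Lemma 2.** *Let $r\in[1/2,1+\nu]$ and $\zeta=1-e^{\mathrm i\omega}/r$. With $w,v,Q$ as above,*

$$\operatorname{Re}(\Pi\zeta Q)\le\tfrac14\big(|\zeta|^2\|w\|^2+\|v\|^2/\delta\big).$$

*Proof.* By conjugation, we may assume $\vartheta=\arg\xi\in[0,\pi/2]$. Then $\cos\vartheta=|\xi|/2$ and $0\le\arg\Pi\le6\gamma\vartheta$. In particular, $\operatorname{Re}(\Pi Q)\ge0$.

Put $D=|\xi|^2\|w\|^2+\|v\|^2/\delta$. Since $r\zeta=\xi+r-1$ and $r|\zeta|^2\ge|\xi|^2$, it suffices to prove

$$\Sigma:=\operatorname{Re}(\Pi\xi Q)+\nu|\Pi||Q|\le D/8 .$$

*Low frequencies: $|\xi|\le\omega_0$.* Here $|\Pi|\le2$ and $\operatorname{Re}(\Pi\xi)\le|\Pi||\xi|\cos\vartheta\le|\xi|^2$. Hence

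$$\Sigma\le|\xi|^2|Q|+2|\xi||\operatorname{Im}Q|+2\nu|Q|.$$

By Lemma 1, $|\xi|^2|Q|\le D/50$ and $\nu|Q|\le D/50$. If $\omega_0=\nu/\gamma$, then $|\xi||\operatorname{Im}Q|\le\nu|Q|\le D/50$. Otherwise,

$$|\xi||\operatorname{Im}Q|\le\omega_0^{1/2}(|\xi|\|w\|)^{1/2}\|v\|^{3/2}\le\omega_0^{1/2}\delta^{3/4}D=D/50 .$$

In either case $\Sigma\le D/10$.

*High frequencies: $|\xi|>\omega_0$.* Let $\varphi=\arg(\Pi\xi Q)$. Since $\nu\le\gamma|\xi|$,

$$\Sigma\le|\Pi||\xi||Q|(\cos\varphi+\gamma).$$

We claim that $\cos\varphi+\gamma\le2|\xi|$. This is clear if $|\xi|\ge1$. If $|\xi|<1$, then $\vartheta\ge\pi/3>1$. Moreover, $\arg(1+\xi/\omega_0)\ge\vartheta/2$, because $|\xi|>\omega_0$. Therefore $\vartheta+2\gamma\le\varphi\le\pi$. The sine is at least $1/2$ on $[\vartheta,\vartheta+2\gamma]$, so $\cos\varphi\le\cos\vartheta-\gamma$. This proves the claim.

Finally, $|\Pi|\le(5001\delta^{3/2})^{6\gamma}\le2\delta^{9\gamma}$. Hence $\Sigma\le8\epsilon\delta^{9\gamma}D\le D/8$. ∎

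**Completing the proof of Theorem 4.** Put $w_t=M^{-1}g_t=P^{-1}(x_t-x^*)/\bar\eta$. By (6), $w_{t+1}=w_t-c_t$. Let $r_*$ be the radius of convergence of $\sum_tw_tz^t$. Since $\|w_{t+1}\|\le(1+2\epsilon)\|w_t\|$, we have $r_*>1/2$.

Fix $r\in[1/2,1+\nu]$ with $r<r_*$, and let $z=re^{\mathrm i\omega}$. Define

$$W=\sum_tw_tz^t,\qquad U=\sum_tc_tz^t,\qquad V=MW=\sum_tg_tz^t,\qquad S=\sum_tr^{2t}\|c_t\|^2 .$$

Let $\mathbb E$ denote the mean over $\omega$. By Parseval's identity, (4) and Cauchy–Schwarz,

$$\mathbb E\,U^*V=S,\qquad\mathbb E\|V\|^2\le\delta S,\qquad\mathbb E\,e^{\mathrm i\omega s}U^*V=\sum_{t\ge s}r^{2t-s}\langle c_t,g_{t-s}\rangle\le S\quad(s\ge1).$$

Since $0<6\gamma<1$, the binomial series gives

$$\Pi=\pi_0-\sum_{s\ge1}\pi_se^{\mathrm i\omega s},\qquad\pi_s\ge0,\qquad\pi_0-\sum_{s\ge1}\pi_s=\Pi(0)=1.$$

It follows that $\mathbb E\,\Pi U^*V\ge S$.

The recursion for $w_t$ gives $U=\bar\zeta W+w_0/z$. The function $(w_0/z)^*\Pi V$ has only positive Fourier modes, so its mean is zero. Also $U$ is orthogonal to $w_0/z$, so $\mathbb E\|\bar\zeta W\|^2=S+\|w_0\|^2/r^2$. Lemma 2 now gives

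$$S\le\mathbb E\operatorname{Re}(\Pi\zeta\,W^*MW)\le\tfrac14\big(S+4\|w_0\|^2+S\big).$$

Hence $S\le2\|w_0\|^2$. By (4) and $\|g_t\|\ge\mu\|x_t-x^*\|$,

$$\sum_{t\ge0}r^{2t}\|x_t-x^*\|^2\le K\|x_0-x^*\|^2,\qquad K=4\delta/\sigma^2.\tag{12}$$

It remains to show that $r_*>1+\nu$. Suppose not. By monotone convergence, (12) holds at $r=r_*$. It also holds for every tail of the run, since a tail is a run with the same radius. So the sums $S_n=\sum_{t\ge n}r_*^{2t}\|x_t-x^*\|^2$ are finite and satisfy $S_n\le K(S_n-S_{n+1})$. They therefore decay geometrically, which contradicts the definition of $r_*$. Taking $r=1+\nu$ in (12) proves (2).

For $\epsilon=\ell(\delta)^{-1/q}/100$, we have $\delta^{9\epsilon^q}\le(\log\delta)^{0.09}$. Since $\ell(\delta)\ge\sqrt{\log\delta}\ge1$, we also have $100\epsilon\le(\log\delta)^{-1/4}$. So the step-size condition holds. ∎

**Proof of Corollary 2.** Fix $\rho\in((1+\nu)^{-1},1)$, and choose $T$ with $\sqrt K(1+\nu)^{-T}<\rho^T$. We claim that $\|x_T-x^*\|\le\rho^T\|x_0-x^*\|$ for all runs starting close enough to $x^*$.

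Otherwise, take violating runs with $x_0\to x^*$. Center them at $x^*$ and divide by $\|x_0-x^*\|$. Along a subsequence, the first $T$ selected index sets are constant and the rescaled iterates converge. The limit is a run for the quadratics with Hessians $\nabla^2f_i(x^*)$, with some tie-breaking. This contradicts (2).

Iterating the claim gives convergence on a neighborhood of $x^*$. A convergent run eventually enters the neighborhood belonging to each $\rho$, which gives the stated rate. ∎

## Appendix E: Proof of Theorem 5

We first construct a divergent `TOP-k` recursion whose matrix is close to a multiple of the identity. We then realize that matrix through local steps. Write $\Delta y(t)=y(t+1)-y(t)$ and $\hat y(\omega)=\sum_ty(t)e^{\mathrm i\omega t}$.

**Lemma 3.** *Let $J,p\ge1$ be integers and $h=2^{1-J}$. There are $n,k$ with $n/k=2^{J(p+2)+1}$, and a real $n\times n$ matrix $E$ with $\|E\|\le800/p$, such that*

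$$g_{t+1}=g_t-h(I+E)\,\mathcal C(g_t)$$

*has a geometrically divergent solution. Along this solution, the $k$ selected entries have equal magnitude, and all other entries have strictly smaller magnitude.*

*Proof.* **Step 1: The history of one coordinate.** Let $n_j=2^{j(p+3)}$. For integers $t$, define

$$\chi_N(t)=\min\{1,(2-|t|/N)_+\},\qquad\psi_j=\frac1p\sum_{l=0}^{p-1}\chi_{2^ln_j}.$$

Then $0\le\psi_j\le1$. Moreover, $\psi_j=1$ on $[-n_j,n_j]$, and $\psi_j(t)=0$ for $|t|\ge2^pn_j$.

Choose gaps $D_j\in\{n_{j+1}/4,\,n_{j+1}/2\}$ for $0\le j<J$. Starting from $u_0=1_{\{0\}}$ and $y_0=0$, set

$$u_{j+1}=u_j+u_j(\cdot-D_j),\qquad y_{j+1}=y_j+(y_j+2^j\psi_j)(\cdot-D_j).$$

By induction, $u_j$ is the indicator of $2^j$ integers, $y_j\ge0$, and both are supported in $(-n_j,n_j)$.

Let $G_j(t)=y_j(t)-\sum_{s<t}u_j(s)$. We claim that

$$-2^j\le G_j\le0,\qquad G_j(t)=0\ \text{ whenever }u_j(t)=1.\tag{13}$$

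The lower bound follows from $y_j\ge0$. The other two assertions hold for $j=0$, and they pass from $j$ to $j+1$ because

$$G_{j+1}(t)=\begin{cases}G_j(t),&t<n_j,\\ G_j(t-D_j)+2^j\big(\psi_j(t-D_j)-1\big),&t\ge n_j.\end{cases}$$

**Step 2: A spectral estimate.** Choose the gaps independently and uniformly. We show that, for $|\omega|\le\pi$,

$$\big(\mathbb E|\widehat{\Delta y_J}(\omega)|^2\big)^{1/2}\le\frac{672}p\big(\mathbb E|\hat u_J(\omega)|^2\big)^{1/2},\qquad\mathbb E|\hat u_J(\omega)|^2>0.\tag{14}$$

Let $\vartheta_j=\omega n_{j+1}/4$, and put

$$a_j^2=\mathbb E|1+e^{\mathrm i\omega D_j}|^2=2+\cos\vartheta_j+\cos2\vartheta_j\ge\max\Big\{\frac78,\ 4-\frac52\vartheta_j^2\Big\}.$$

The recursions of Step 1 give

$$\hat u_J=\prod_{j<J}(1+e^{\mathrm i\omega D_j}),\qquad\widehat{\Delta y_J}=\sum_{j<J}2^je^{\mathrm i\omega D_j}\widehat{\Delta\psi_j}\prod_{j<l<J}(1+e^{\mathrm i\omega D_l}).$$

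Thus $\mathbb E|\hat u_J|^2=\prod_ja_j^2>0$. By independence and Minkowski's inequality, the ratio of the two root mean squares in (14) is at most

$$\frac12\sum_{j<J}|\widehat{\Delta\psi_j}|\prod_{l\le j}\frac2{a_l}.\tag{15}$$

Consider the product in (15). The indices with $n_{l+1}|\omega|\le1$ have $\sum\vartheta_l^2\le1/8$, so together they contribute a factor of at most $2$. Each of the $s$ remaining indices contributes at most $4$. If $s\ge2$, then $n_j|\omega|>16^{s-2}$. The product is therefore at most $32\max\{1,\sqrt{n_j|\omega|}\}$.

Next, for $\omega\ne0$,

$$|\widehat{\Delta\chi_N}(\omega)|=|1-e^{3\mathrm iN\omega}|\,\frac{|\sin(N\omega/2)|}{N|\sin(\omega/2)|}\le7\min\Big\{N|\omega|,\frac1{N|\omega|}\Big\}.$$

The scales $N=2^ln_j$ that occur in the $\psi_j$ are distinct powers of two, and each satisfies $N\ge n_j$. So (15) is at most

$$\frac{112}p\sum_{N\in\{1,2,4,\dots\}}\min\big\{N|\omega|,(N|\omega|)^{-1/2}\big\}\le\frac{672}p .$$

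At $\omega=0$, the left side of (14) vanishes. This proves (14).

**Step 3: A vector cycle.** Let $T=2n_J$. For each gap sequence $D$, define on $[-n_J,n_J)$

$$g^D=1+hG_J,\qquad c^D=u_J,\qquad v^D=\Delta y_J .$$

Extend each of these functions to $\mathbb Z$ so that it changes sign under a shift by $T$. The extension is consistent with the recursion, because $1+hG_J$ equals $1$ at $-n_J$ and $-1$ at $n_J$. Hence $\Delta g^D=-h(c^D-v^D)$ on all of $\mathbb Z$. By (13), $|g^D|\le1$, and $g^D=c^D=\pm1$ wherever $c^D\ne0$.

Index the coordinates of $\mathbb R^n$ by pairs $(D,s)$ with $0\le s<T$, so that $n=2^JT$. Let $\mathbf g_t(D,s)=g^D(t+s)$, and define $\mathbf c_t$ and $\mathbf v_t$ in the same way. Each $\mathbf c_t$ has exactly $k=4^J$ nonzero entries, so $n/k$ has the stated value.

For real $\alpha_0,\dots,\alpha_{T-1}$, the discrete Parseval identity gives

$$\Big\|\sum_{t<T}\alpha_t\mathbf c_t\Big\|^2=\frac{2^J}T\sum_{\omega:\,e^{\mathrm i\omega T}=-1}|\hat\alpha(\omega)|^2\,\mathbb E|\hat u_J(\omega)|^2 .$$

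The same identity holds for $\mathbf v_t$, with $\Delta y_J$ in place of $u_J$. By (14), the vectors $\mathbf c_0,\dots,\mathbf c_{T-1}$ are linearly independent. Define $E_0\mathbf c_t=-\mathbf v_t$ on their span, and $E_0=0$ on its orthogonal complement. Then $\|E_0\|\le672/p$ and

$$\mathbf g_{t+1}=\mathbf g_t-h(I+E_0)\mathbf c_t .$$

**Step 4: Removing ties.** For small $\nu>0$, put

$$g_t=(1+\nu)^t\big((1-\nu)\mathbf g_t+\nu\mathbf c_t\big).$$

Then $\mathcal C(g_t)=(1+\nu)^t\mathbf c_t$, and the unselected entries are strictly smaller in magnitude. The required recursion for $0\le t<T$ defines $E=E_\nu$ on the span of the $\mathbf c_t$. Extend it by zero as before. Antiperiodicity gives the recursion for all $t$. Since $E_\nu\to E_0$ as $\nu\to0$, we have $\|E_\nu\|\le800/p$ for small $\nu$. ∎

**Lemma 4.** *For a profile as in Theorem 5, there are $B\ne0$ and $h_0\in(0,1/2]$ with the following property. Let $0<h\le h_0$, and let $E$ be any real $n\times n$ matrix with $\|E\|\le|B|h^q/200$. Then there are symmetric $2n\times2n$ matrices $X_i$, with spectra in $[h/4,2h]$, such that*

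$$M\begin{pmatrix}I\\0\end{pmatrix}=h\begin{pmatrix}I+E\\ \frac12(I+E)\end{pmatrix}.\tag{16}$$

*Proof.* If $q=1$, number the clients so that $\tau_1\ne\tau_2$. We take

$$X_1=X+hD,\qquad X_2=X-hD,\qquad X_i=X\quad(i>2),$$

where $X=O(h)$ and $D$ are symmetric and $\|D\|\le1/5$. Expanding the polynomials $p_{\tau_i}$ gives $P=\operatorname{avg}_ip_{\tau_i}(X)+Bh^qD^q+O(h^{q+1})$, with

$$B=\frac{b_{\tau_2}-b_{\tau_1}}m\quad(q=1),\qquad B=\frac{(H-1)(H-2)}{3mH^2}\quad(q=2).$$

For $q=2$, the linear terms cancel and $(X+hD)^2+(X-hD)^2-2X^2=2h^2D^2$. All remainders are in operator norm and are uniform in $n$. Therefore

$$M=F(X)+Bh^qXD^q+O(h^{q+2}).\tag{17}$$

Let $\mathcal K$ be the set of pairs $U=(U_1,U_2)$ of real $n\times n$ matrices with $\|U_1\|,\|U_2\|\le1/100$. For $U\in\mathcal K$, define

$$S=\begin{pmatrix}I&I/2\\I/2&I\end{pmatrix},\qquad Z=\begin{pmatrix}I/50&2U_1^\top\\2U_1&I/50\end{pmatrix},\qquad Y=\begin{pmatrix}-I/50&Y_{21}^\top\\Y_{21}&0\end{pmatrix},$$

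where $Y_{21}=U_2-2U_1-I/100$. Then $0\preceq Z\preceq I/25$, and the first block column of $Y+SZ$ is $U$. Set

$$D=Z^{1/q},\qquad X=F^{-1}(hS+Bh^{q+1}Y),$$

using the inverse of $F$ near zero. Then $X=hS+O(h^2)$. The eigenvalues of $S$ are $1/2$ and $3/2$, so the spectra of the $X_i$ lie in $[h/4,2h]$ for small $h$.

By (17), the first block column of $M$ is

$$h\begin{pmatrix}I\\I/2\end{pmatrix}+Bh^{q+1}\big(U+\mathcal R(U)\big),$$

where $\mathcal R$ is continuous and $\|\mathcal R(U)\|=O(h)$. Choose $h_0$ so that $\|\mathcal R(U)\|\le1/200$. The map

$$U\mapsto(Bh^q)^{-1}(E,E/2)-\mathcal R(U)$$

then sends the compact convex set $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point, and this fixed point gives (16). ∎

**Completing the proof of Theorem 5.** We may assume $\epsilon<s_0$. Let $h=2^{1-J}$ be the largest power of two not exceeding $\min\{\epsilon/2,h_0\}$. Then $h\ge h_0\epsilon/(2s_0)$. For $\kappa\ge8s_0/h_0$, it follows that $[h/4,2h]\subseteq[\bar\eta\mu,\bar\eta L]$.

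Apply Lemma 3 with $p=\lceil160000/(|B|h^q)\rceil$. Apply Lemma 4 to the resulting $E$, and let $f_i(x)=x^\top X_ix/(2\bar\eta)$. The `TOP-k` operator maps $(g_t,g_t/2)$ to $(\mathcal C(g_t),0)$. By (6) and (16), the vectors $(g_t,g_t/2)$ are the gradients along a run of (1), and this run diverges geometrically.

The dimension satisfies

$$\log_2(2n/k)=J(p+2)+2\le C_1h^{-q}\log(1/h),$$

where $C_1$ depends only on the profile. The hypothesis gives $h\ge C_2\ell(\delta)^{-1/q}$ with $C_2=Ch_0/(2s_0)$. Choose $C$ so that $C_2\ge\max\{1,C_1\}$. Then

$$C_1h^{-q}\log(1/h)\le\ell(\delta)\log\ell(\delta)\le\log\delta .$$

Thus $2n\le k\delta$. To reach dimension $k\delta$, append decoupled coordinates with curvature $h/\bar\eta$ and initial value zero. ∎

## Appendix F: Proof of Theorem 1

**Upper bounds.** Theorem 2 with $\epsilon=1/(8\sqrt\delta)$ gives $\Gamma\ge1/2$, and hence $N=O(\delta^{3/2}\kappa)$. Theorem 4 gives the two logarithmic bounds.

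If all $\tau_i=1$, take $\bar\eta=1/L$. Then $f$ decreases by at least $\|c_t\|^2/(2L)$ per round, so $N=O(\delta\kappa)$.

For quadratics with all $\tau_i=2$, or with identical Hessians, we have $M=F(X)$. At $\bar\eta=1/L$, this matrix is symmetric, with spectrum in $[1/(2\kappa),1]$ by (7). The quantity $V_t=g_t^\top M^{-1}g_t$ then satisfies

$$V_{t+1}-V_t=-2\|c_t\|^2+c_t^\top Mc_t\le-\|c_t\|^2\le-\frac{V_t}{2\delta\kappa}.$$

Again $N=O(\delta\kappa)$.

**Lower bounds.** We first bound the step-sizes for which $\rho(\bar\eta)<1$.

- In every case, $\epsilon<s_0$ by Appendix A.
- For quadratics in the last two rows of the table, $\epsilon=O(\ell(\delta)^{-1/q})$ by Theorem 5.
- For general losses with some $\tau_i\ge2$, apply Theorem 3 with $\nu=1$ and the smaller smoothness constant $L'=\epsilon_1L/s_0$. For large $\kappa_0$ we have $L'\ge2\mu$, so a cycle exists whenever $\theta\bar\eta L'\sqrt\delta\ge8$. Hence $\epsilon=O(\delta^{-1/2})$.

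Now take $\kappa_0\ge2s_0$, so that $\bar\eta\mu\le1/2$. Consider $f_i=\frac\mu2\|x\|^2$ and $x_0=\mathbf 1$. Each round multiplies exactly $k$ coordinates by $1-F(\bar\eta\mu)\ge1-\bar\eta\mu$. The inequality of arithmetic and geometric means gives

$$\|x_T\|\ge(1-\bar\eta\mu)^{T/\delta}\|x_0\|\ge e^{-2\epsilon T/(\delta\kappa)}\|x_0\|.$$

Thus $1/\log(1/\rho(\bar\eta))\ge\delta\kappa/(2\epsilon)$. Substituting the three bounds on $\epsilon$ gives every entry of the table. ∎
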